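# A sharp complexity threshold for regularized parameter identification in the Swift–Hohenberg equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized minimum distance method estimates the parameters of a PDE from one image, by adding a fidelity term of strength $C$ and seeking the equilibrium closest to the image. The values of $C>0$ for which this problem admits an efficient global method are determined for the two-dimensional periodic Swift–Hohenberg equation. The parameters $(K,\alpha,\beta,\gamma)$ range over a fixed compact rational box on which $K,\gamma>0$, and $C$ is a fixed rational number. Let $C_*$ be the maximum of $\alpha+\beta^2/(3\gamma)$ on the box. For $C\ge C_*$, the problem can be solved in time polynomial in the size and amplitude of the image and the inverse tolerance. For every $0<C<C_*$, provided the endpoints of the range of $\beta$ differ in absolute value, no such algorithm can locate $\beta$ even to within a third of its range unless P = NP. This worst-case lower bound holds for uniformly bounded images, and persists when $\beta$ is the only unknown.

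**Keywords** Parameter estimation · Computational complexity · Pattern formation

**Mathematics Subject Classification** 65K10 · 35R30 · 68Q17

## 1 Introduction

Pattern-forming equations often have many equilibria at a single parameter value. Fitting such an equation to an image therefore involves a search over states as well as parameters, and a small number of parameters need not make the problem easy.

Common approaches minimize either the distance from the data to a solution (Garvie et al. 2010) or the residual of the equation (Rudy et al. 2017). Bayesian methods for a single image have also been developed (Yoshinaga and Tokuda 2020). Glasner (2021) interpolated between the first two approaches by adding a term $C(u_T-u)$ to the equation, where $u_T$ is the target image. His regularized minimum distance (RMD) algorithm solves the resulting problem for a decreasing sequence of values of $C$. He proved local convergence results, observed that the fidelity term seems to ease global minimization, and left the global behavior open.

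The present work finds how far this benefit extends for the Swift–Hohenberg equation, which is Glasner's first test problem. For a box of parameters with $K,\gamma>0$, global minimization takes polynomial time down to an explicit threshold $C_*$. If the endpoints of the range of $\beta$ differ in absolute value, it is NP-hard at every positive rational $C$ below that threshold. Unless P = NP, no initial guess, continuation schedule or replacement optimizer can then provide a polynomial-time guarantee for all images.

Negative results of a different type are known in PDE-constrained optimization, where global minimizers can be nonunique and unstable (Pighin 2020; Christof and Hafemeyer 2022). Continuation from a convex problem is classical in imaging (Blake and Zisserman 1987), and Mumford–Shah regularization of general linear inverse problems is NP-hard (Alexeev and Ward 2010). A computational transition at a uniqueness threshold is known for counting independent sets (Weitz 2006; Sly 2010).

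Closest to the construction below are the encodings of independent sets in planar spin systems (Barahona 1982) and in arrays of atoms whose excitations block one another (Pichler et al. 2018). In those problems the binary variables are part of the model. Here the equation is fixed, has constant coefficients, and may be arbitrarily close to the convex regime. Both the variables and their interactions must be created by the image. The variables arise from a cusp bifurcation, induced by an oscillating spot in the data. Cusps of periodic solutions of the unforced equation have been verified by computer (Blanco and Lessard 2026), but the localized cusp needed here is constructed analytically for every $C\in(0,C_*)$.

Section 2 states the results and treats the convex regime. Section 3 builds a background image on which two distant parameter values compete. Section 4 constructs the spot, and Sect. 5 analyzes arrays of spots. The lower bound is completed in Sect. 6.

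## 2 The optimization problem and its complexity

On the torus $\mathbb T_\ell=(\mathbb R/\ell\mathbb Z)^2$, let
$$N(u;\mu)=-(\Delta+K^2)^2u+\alpha u+\beta u^2-\gamma u^3,\qquad \mu=(K,\alpha,\beta,\gamma).$$
Fix a rational $C>0$ and a box with rational endpoints,
$$P=[K_-,K_+]\times[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]\times[\gamma_-,\gamma_+],\qquad K_-,\gamma_->0 .$$
Intervals may be single points. Writing $\|\cdot\|$ for the $L^2$ norm, problem (9) of Glasner (2021) is the minimization over $P$ of
$$J(\mu)=\inf\{\|u-u_T\|^2 : N(u;\mu)+C(u_T-u)=0\}. \tag{1}$$
A parameter is *$\epsilon$-optimal* if $J(\mu)\le\inf_PJ+\epsilon$. An *image* is a target which is constant on square pixels of side $1/m$. It is specified by the integers $\ell,m$ and a list of $(m\ell)^2$ rational values. Define
$$C_*=\max_{P}\Big(\alpha+\frac{\beta^2}{3\gamma}\Big).$$

**Theorem 1** *If $C\ge C_*$, an $\epsilon$-optimal parameter can be computed in time polynomial in the length of the image, $\|u_T\|_\infty$ and $1/\epsilon$.*

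**Theorem 2** *Let $0<C<C_*$ and $|\beta_-|\ne|\beta_+|$. There is a constant $Y=Y(P,C)$ with the following property. Suppose an algorithm runs in time polynomial in the length of the image and $1/\epsilon$, and for every image with $\|u_T\|_\infty\le Y$ returns a number within $(\beta_+-\beta_-)/3$ of the $\beta$-component of some $\epsilon$-optimal parameter. Then P = NP.*

*The same holds if the infimum in (1) is restricted to local minimizers of the energy (3) below.*

For example, the box $[\frac12,2]\times[0,1]\times[-\frac12,1]\times[1,2]$ contains the three exact parameter vectors in Glasner's Swift–Hohenberg tests, and has $C_*=4/3$. His schedule $C=20/1.3^j$ crosses this threshold at $j=11$.

### 2.1 The convex regime

Set
$$\mathcal H=(\Delta+K^2)^2,\quad b=\frac{\beta}{3\gamma},\quad \kappa=\alpha+\frac{\beta^2}{3\gamma}-C,\quad g=(K^4+C-\alpha)b-2\gamma b^3 .$$
In terms of $v=u-b$, the constraint in (1) becomes
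$$R_\mu(v)\equiv\mathcal Hv+\gamma v^3-\kappa v+g=Cu_T. \tag{2}$$
It always has a solution, obtained by minimizing the energy
$$E_\mu(v)=\int\tfrac12\big((\Delta+K^2)v\big)^2+\tfrac\gamma4v^4-\tfrac\kappa2v^2+(g-Cu_T)v . \tag{3}$$
Differences satisfy $R_\mu(v)-R_\mu(v')=(\mathcal H+S_\mu(v,v'))(v-v')$, where
$$S_\mu(v,v')=\gamma(v^2+vv'+v'^2)-\kappa\ \ge\ \tfrac\gamma4\max\{3v^2,\,3v'^2,\,(v-v')^2\}-\kappa. \tag{4}$$

*Proof of Theorem 1* Here $\kappa\le0$ on $P$, so $E_\mu$ is strictly convex and (2) has a unique solution $v_\mu$. By (4) and Hölder's inequality,
$$\langle R_\mu(v)-Cu_T,\,v-v_\mu\rangle\ge\frac{\gamma}{4\ell^2}\|v-v_\mu\|^4,\qquad E_\mu(v)-E_\mu(v_\mu)\ge\frac{\gamma}{16\ell^2}\|v-v_\mu\|^4 .$$
The second inequality follows by integrating the first along a segment. Testing (2) with $v_\mu$ bounds its $H^2$ norm polynomially in $\ell$ and $\|u_T\|_\infty$. The equation then does the same for its $H^4$ norm.

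The first inequality, with $v=v_{\mu'}$, shows that $v_\mu$ and $J$ are Hölder continuous in $\mu$ with exponent $1/3$ and a polynomial constant. It therefore suffices to approximate $J$ on a grid of polynomial size in $P$.

By the $H^4$ bound, polynomially many Fourier modes approximate the minimum energy to any required inverse polynomial accuracy. The truncated energy is a convex quartic, which can be minimized to this accuracy over a ball of polynomial radius by the ellipsoid method (Grötschel et al. 1988). The second inequality converts the result into an approximation of $v_\mu$, and hence of $J(\mu)$. ∎

### 2.2 A localization estimate

From now on, $A$, $c$ and $\nu$ are positive constants which may change from line to line and are independent of $\ell$. On the torus or the plane, put $\|w\|_{H^2}^2=\|\Delta w\|^2+\|w\|^2$. A bounded function $Q$ is called *$\theta$-coercive* if
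$$\langle(\mathcal H+Q)w,w\rangle\ge\theta\|w\|_{H^2}^2\quad\text{for all }w\in H^2 .$$
Every $Q\ge\Lambda\equiv K_+^4+\frac12$ is $\frac12$-coercive.

**Lemma 1** *Let $Q$ be $\theta$-coercive. There are weights $\omega_x$ comparable to $e^{-\nu|\cdot-x|}$ such that every bounded solution of $(\mathcal H+Q')w=F$, with $Q'$ and $F$ bounded, satisfies*
$$\tfrac\theta2\|\omega_xw\|_{H^2}^2\le\int\omega_x^2\big(Fw-(Q'-Q)w^2\big). \tag{5}$$
*In particular, if $Q'\ge Q$, then $|w(x)|+\|w\|_{H^2(B_1(x))}\le A\|\omega_xF\|$. The constants depend only on $\theta$ and $P$.*

*Proof* Mollify $e^{-\nu|\cdot-x|}$ at unit scale, so that $|\nabla\omega_x|+|\nabla^2\omega_x|\le A\nu\omega_x$. The product rule gives
$$\langle\mathcal Hw,\omega_x^2w\rangle=\langle\mathcal H(\omega_xw),\omega_xw\rangle+O(\nu)\|\omega_xw\|_{H^2}^2 .$$
On the plane, interior elliptic estimates ensure that these integrals converge. Test the equation with $\omega_x^2w$ and take $\nu$ small. The pointwise bound follows from Sobolev embedding. ∎

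## 3 A background with two competing estimates

The hypotheses of Theorem 2 are assumed from here on. By the symmetry $(u,u_T,\beta)\mapsto(-u,-u_T,-\beta)$, we may suppose $|\beta_-|<\beta_+$. The competing parameters will be
$$\mu_0=(K_-,\alpha_+,\beta_+,\gamma_-),\qquad \mu_1=(K_-,\alpha_+,\beta_-,\gamma_-).$$
With the corresponding subscripts on $b,\kappa,g$, we have $\kappa_0=C_*-C>0$ and $\kappa_1<\kappa_0$.

Let $y$ be a large rational number and $1\le s\le\ell-1$. The background target $\bar u_T$ equals $y$ where the first coordinate lies in $[0,s)$, and $-y$ elsewhere. The constant targets $\pm y$ have constant equilibria $u_\pm(\mu)=v_\pm(\mu)+b$, determined by
$$W(u_\pm)=\pm Cy,\qquad W(u)=(K^4+C-\alpha)u-\beta u^2+\gamma u^3 .$$
Thus $u_\pm=\pm(Cy/\gamma)^{1/3}+O(1)$ as $y\to\infty$.

**Lemma 2** *For large $y$ and every $\mu\in P$, equation (2) with target $\bar u_T$ has a unique solution $\bar v_\mu$, and $\frac34\gamma\bar v_\mu^2-\kappa$ is $\frac14$-coercive. On the strip where $\bar u_T=\pm y$,*
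$$|\bar v_\mu-v_\pm|+|\partial_\mu(\bar v_\mu-v_\pm)|\le Ae^{-\nu d},$$
*where $d$ is the distance to the edges of the strip and $A$ may depend on $y$.*

*Proof* Suppose $Q\ge-\max_P|\kappa|$ everywhere, and $Q\ge\Lambda$ outside a set which meets every unit disc in sufficiently small measure. Then $Q$ is $\frac14$-coercive, by the local embedding $H^2\subset L^\infty$.

Put $\rho=y^{1/3}$. Let $v'$ interpolate between $v_\pm$ by a smooth cutoff in layers of small width $h$ around the edges. For large $y$, the preceding observation applies to $Q=\frac38\gamma v'^2-\kappa$. The residual $F=C\bar u_T-R_\mu(v')$ is supported in the layers, and is $O(\rho^3)$ once $\rho\ge h^{-2}$.

Let $\bar v_\mu$ be any solution and $w=\bar v_\mu-v'$. By (4), $S_\mu(\bar v_\mu,v')-Q\ge\gamma w^2/8$. Then (5) and Young's inequality give
$$\int\omega_x^2w^4\le A\int\omega_x^2|F|^{4/3}\le Ah\rho^4,$$
with $A$ independent of $h$ and $y$. Hence $|\bar v_\mu|\ge c\rho$ outside a set of measure $O(h)$ in each unit disc. Choosing $h$ small and then $y$ large proves the coercivity, and uniqueness follows from (4).

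Lemma 1 gives the decay of $w$. The implicit function theorem makes $\bar v_\mu$ smooth in $\mu$. Differentiating $R_\mu(\bar v_\mu)-R_\mu(v')=F$ shows that $(\mathcal H+3\gamma\bar v_\mu^2-\kappa)\partial_\mu w$ decays exponentially in local $L^2$ norms, so Lemma 1 applies again. ∎

Let $j_\pm(\mu)=(u_\pm\mp y)^2$. By Lemma 2, the objective for the background is
$$\bar J(\mu)=\ell\big(sj_+(\mu)+(\ell-s)j_-(\mu)\big)+O(\ell)\quad\text{in }C^1(P). \tag{6}$$
Implicit differentiation gives, for $u=u_\pm$ and large $y$,
$$\nabla_\mu u=\frac{(-4K^3u,\ u,\ u^2,\ -u^3)}{W'(u)},\qquad \partial_\beta u\sim\frac1{3\gamma},\qquad \partial_\beta^2u\sim\frac{2}{9\gamma^2u}.$$
Since $u_\pm\mp y\sim\mp y$, it follows that throughout $P$
$$\partial_Kj_\pm>0,\quad \partial_\alpha j_\pm<0,\quad \partial_\gamma j_\pm>0,\quad \partial_\beta j_+<0<\partial_\beta j_-,\quad \partial_\beta^2j_\pm<0 .$$
There is therefore $\bar s\in(0,1)$ for which $\bar sj_++(1-\bar s)j_-$ takes equal values at $\mu_0$ and $\mu_1$. By monotonicity and strict concavity, these are its only minimizers, and it grows at least linearly away from them.

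We restrict $s$ to an interval $|s-\bar s\ell|\le s_0$. By (6), the constant $s_0$ can be chosen so that $\bar J(\mu_0)-\bar J(\mu_1)$ exceeds $\ell$ at one end of the interval and is less than $-\ell$ at the other. For large $\ell$, (6) also gives
$$\bar J(\mu)\ge\bar J(\mu_\iota)+c\ell^2|\mu-\mu_\iota|, \tag{7}$$
where $\mu_\iota$ is the nearer of $\mu_0,\mu_1$ to $\mu$.

## 4 A degenerate spot

In this section the domain is $\mathbb R^2$, and $K=K_-$, $\gamma=\gamma_-$, $M=v_+(\mu_0)$. Note that $M\to\infty$ with $y$. A *spline* means a $C^5$ function which is piecewise polynomial in $|x|^2$, with finitely many pieces.

### 4.1 Construction

Any profile $v_*$ is an equilibrium at $\mu_0$ for the target $R_{\mu_0}(v_*)/C$. Its linearization depends only on $v_*^2$. Rapid changes of sign can therefore suppress the quadratic nonlinearity while preserving a chosen linearization.

**Lemma 3** *For large $y$, there are a spline $v_*$ equal to $M$ outside a disc, a compactly supported spline $\psi$, and an exponentially decaying radial function $\phi$ with $\|\phi\|=1$, such that the following hold for $L=\mathcal H+3\gamma v_*^2-\kappa_0$.*

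*(a) $L\phi=0$, and $\langle Lz,z\rangle\ge c\|z\|_{H^2}^2$ for $z\perp\phi$. Moreover $\int v_*\phi^3=0$, $\int\psi\phi=1$ and $\int v_*^2\psi\phi^2\neq0$.*

*(b) For every $w=a\phi+z\in H^2$ with $z\perp\phi$,*
$$\langle Lw,w\rangle+3\gamma\int v_*w^3+\gamma\int w^4\ge c\big(a^4+\|z\|_{H^2}^2\big).$$

*(c) $\sigma\equiv\langle R_{\mu_0}(v_*)/C-v_*-b_0,\ \phi\rangle>0$.*

*(d) The equation $R_{\mu_1}(v)=R_{\mu_0}(v_*)$ has at most one bounded solution $v_\dagger$, and for such a solution $3\gamma v_\dagger^2-\kappa_1$ is coercive.*

*Proof* **Step 1: a limiting operator.** Let $U_0$ be the autocorrelation of a smooth nonnegative radial bump, normalized by $U_0(0)=1$. Then $0\le U_0\le1$, and $\hat U_0>0$ almost everywhere. Put
$$U=hU_0(\cdot/r),\qquad V=M^2-U,\qquad L_\infty=\mathcal H+3\gamma V-\kappa_0 .$$
For $h=M^2-\kappa_0/(6\gamma)$, the bottom of the spectrum tends to $-\kappa_0/2$ as $r\to\infty$, as is seen by testing with broad wave packets of wavenumber $K$. This is where $C<C_*$ is used. For $h=0$ the bottom is positive. Fix $r$ large and $h\in(0,M^2)$ so that it is zero. It is then an isolated eigenvalue, since the essential spectrum begins at $3\gamma M^2-\kappa_0$.

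Simplicity follows from a Perron–Frobenius argument in Fourier variables (cf. Frank et al. 2007). Replacing a Fourier transform by its modulus strictly lowers the quadratic form, unless its phase is constant. The eigenvalue equation then makes the transform of a ground state nonzero everywhere. Two ground states thus cannot be orthogonal. Let $\phi_\infty$ be the real normalized ground state, which is radial by simplicity.

**Step 2: oscillating profiles.** Write $O_k=\{|x|>k\}$ and
$$[f]=\sup\Big\{\Big|\int f\varphi\Big| : \|\varphi\|_{W^{1,1}}\le1\Big\}.$$
Choose an annulus $\Omega$ on which $\phi_\infty\ne0$, and a nonzero spline $\psi\ge0$ supported there.

Let $p_k$ equal $M$ on $O_k$. On $|x|\le k$, let it be $\sqrt V$ times a rapidly oscillating radial function which takes the values $\pm1$ in equal proportions. As a second option, on $\Omega$ the values $2,-\frac12$ may be used instead, in proportions $\frac15,\frac45$. Both options have mean zero and mean square one. Their third moments are $0$ and $\frac32$.

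Take the oscillations fine enough, and then approximate in $L^2$ by a spline. Since $W^{1,1}$ embeds compactly in $L^1$ on a disc, this gives splines $p_k$, equal to $M$ outside a disc, with $|p_k|\le3M$ and
$$[p_k-M1_{O_k}]\to0,\qquad [p_k^2-V]\to0,\qquad p_k^3\overset{*}{\rightharpoonup} m_3 . \tag{8}$$
Here $m_3$ is $0$ or $\frac32V^{3/2}1_\Omega$, according to the option chosen.

Consider $v=p_k(1+t_1\psi)+t_2\psi$ for small $(t_1,t_2)$. The quadratic forms of $\mathcal H+3\gamma v^2-\kappa_0$ converge in norm on $H^2$, uniformly in $(t_1,t_2)$, to the form with $v^2$ replaced by $V(1+t_1\psi)^2+t_2^2\psi^2$. For large $k$ the lowest eigenvalue is thus simple, with normalized radial eigenfunction $\phi$ near $\phi_\infty$.

The pair consisting of this eigenvalue and $\int v\phi^3$ is continuous in $(t_1,t_2)$. It converges uniformly to a smooth map which vanishes at the origin and has invertible derivative there, namely
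$$\operatorname{diag}\Big(6\gamma\int V\psi\phi_\infty^2,\ \int\psi\phi_\infty^3\Big).$$
By Brouwer degree, the pair has zeros tending to the origin as $k\to\infty$. Denote the corresponding objects by $v_k,L_k,\phi_k$.

The $v_k$ satisfy (8) and $|v_k|\le4M$, and $\phi_k\to\phi_\infty$ in $H^2$. Lemma 1, applied to $(L_k+3\gamma U)\phi_k=3\gamma U\phi_k$, shows that the $\phi_k$ decay exponentially, uniformly in $k$. We shall take $v_*=v_k$ for a large $k$. Part (a) holds after $\psi$ is multiplied by a constant.

Using $L_k\phi_k=0$ to eliminate $\langle\mathcal Hv_k,\phi_k\rangle$ gives
$$C\sigma=\langle g_0-Cb_0-Cv_k-2\gamma v_k^3,\phi_k\rangle\to(g_0-Cb_0)\int\phi_\infty-2\gamma\int m_3\phi_\infty .$$
The two options have different limits, so one limit is nonzero. Choosing that option and the appropriate sign of $\phi$ proves (c).

**Step 3: the nonlinear inequality.** For large $k$ and all $z\perp\phi_k$,
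$$\langle L_kz,z\rangle\ge\tfrac52\gamma M^2\|z\|_{L^2(O_k)}^2+c\|z\|_{H^2}^2 . \tag{9}$$
To see this, take any $z_k\perp\phi_k$ of unit $H^2$ norm. Along a subsequence, $z_k=z_\infty+r_k$ with $z_\infty\perp\phi_\infty$ and $r_k\rightharpoonup0$. Then
$$\langle L_kz_k,z_k\rangle=\langle L_\infty z_\infty,z_\infty\rangle+\langle(\mathcal H+3\gamma M^2-\kappa_0)r_k,r_k\rangle+o(1),$$
whereas $\|z_k\|_{L^2(O_k)}\le\|r_k\|+o(1)$. This proves (9) provided $\frac12\gamma M^2-\kappa_0\ge\Lambda$.

Now let $w=a\phi_k+z$ with $z\perp\phi_k$, so that $|a|\le A\|w\|_{L^4}$. By (a), $\int v_kw^3=\int v_kf$, where
$$f=w^3-a^3\phi_k^3=z(w^2+a\phi_kw+a^2\phi_k^2),\qquad \nabla f=3w^2\nabla z+3az(w+a\phi_k)\nabla\phi_k .$$
Thus $\|f\|_{W^{1,1}}\le A\|z\|_{H^2}\|w\|_{L^4}^2$. From (8) and $\|\phi_k\|_{L^4(O_k)}\to0$,
$$3\gamma\Big|\int v_kw^3\Big|\le\big(3\gamma M\|z\|_{L^2(O_k)}+o(1)\|z\|_{H^2}\big)\|w\|_{L^4}^2 .$$
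The first product on the right is at most $\frac52\gamma M^2\|z\|_{L^2(O_k)}^2+\frac9{10}\gamma\|w\|_{L^4}^4$. Together with (9), this proves (b).

**Step 4: the competing parameter.** If $v=v_k+w$ is a bounded solution in (d), then
$$(\mathcal H+S_{\mu_1}(v,v_k))w=F\equiv g_0-g_1-(\kappa_0-\kappa_1)v_k .$$
The ratio $|F|/M$ is bounded independently of $M$ and $k$. By (8), the function
$$Q=\tfrac38\gamma(v_k^2+U)-\tfrac14\gamma M^2-\kappa_1$$
is $\frac14$-coercive if first $M$ and then $k$ are large. By (4), $S_{\mu_1}(v,v_k)-Q\ge\frac\gamma8(w^2+2M^2-3U)$. Hence (5) gives
$$\tfrac18\|\omega_xw\|_{H^2}^2\le\int\omega_x^2\Big(\frac{F^2}{\gamma M^2}+\gamma U^2\Big).$$
The $H^2$ norms of $w$ on unit discs are therefore bounded uniformly in $k$. Since $U$ has compact support, $|w|\le A_1$ on $O_k$ for large $k$, where $A_1$ does not depend on $M$. Require $M\ge3A_1$.

For two solutions $v=v_k+w$ and $v'=v_k+w'$, possibly equal,
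$$S_{\mu_1}(v,v')\ge3\gamma v_k^2+3\gamma v_k(w+w')-\kappa_1 .$$
For $f\in H^2$ we have $\|(w+w')f^2\|_{W^{1,1}}\le A\|f\|_{H^2}^2$, so (8) yields
$$\langle(\mathcal H+S_{\mu_1}(v,v'))f,f\rangle\ge\langle L_kf,f\rangle+(\kappa_0-\kappa_1)\|f\|^2-2\gamma M^2\|f\|_{L^2(O_k)}^2-o(1)\|f\|_{H^2}^2 .$$
Apply (9) to the component of $f$ orthogonal to $\phi_k$, and use $\kappa_0>\kappa_1$ for the other component. The right side is at least $c\|f\|_{H^2}^2$ for large $k$. This coercivity and Lemma 1 prove (d). ∎

### 4.2 The cubic coefficient and the interaction

Fix $y$ and the functions in Lemma 3. By (a), there is $\Psi\perp\phi$ with $L\Psi=-3\gamma v_*\phi^2$. It decays exponentially by Lemma 1. Define
$$\Gamma=\gamma\int\phi^4+6\gamma\int v_*\phi^2\Psi .$$
For $w=a\phi+a^2\Psi$, the left side of (b) is $\Gamma a^4+O(a^5)$, so $\Gamma>0$. Let $\Xi$ be the multiple of $v_*\psi$ for which
$$6\gamma\int v_*\Xi\phi^2=-3\Gamma. \tag{10}$$

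Put $Z=3\gamma(v_*^2-M^2)$. The interaction of two spots at distance $D$ is
$$t(D)=\int Z(x)\phi(x)\phi(x-De)\,dx,\qquad |e|=1 .$$

**Lemma 4** *There is $\lambda>0$ such that $|\phi(x)|\le Ae^{-\lambda|x|}$ and, for all large $D_0$, some $D\in[D_0,2D_0]$ satisfies $t(D)\ge cD^{-1/2}e^{-\lambda D}$.*

*Proof* Let $q=(3\gamma M^2-\kappa_0)^{1/2}$ and $\zeta^2=iq-K^2$, with $\lambda=\operatorname{Re}\zeta>0$. In terms of modified Bessel functions, the fundamental solution of $\mathcal H+q^2$ is $-\operatorname{Im}\mathsf K_0(\zeta|x|)/(2\pi q)$. We have $(\mathcal H+q^2)\phi=-Z\phi$, with $Z\phi$ radial and compactly supported. Applying the mean value formula for $\Delta-\zeta^2$ twice gives, for large $|x|$ and $D$,
$$\phi(x)=\frac{\operatorname{Im}\big(\Theta\,\mathsf K_0(\zeta|x|)\big)}{2\pi q},\qquad t(D)=\frac{\operatorname{Im}\big(\Theta^2\,\mathsf K_0(\zeta D)\big)}{2\pi q},\qquad \Theta=\int Z\phi\,\mathsf I_0(\zeta|x|)\,dx .$$
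If $\Theta=0$, uniqueness for the radial ODE would give $\phi\equiv0$. Both claims now follow from $\mathsf K_0(z)\sim(\pi/2z)^{1/2}e^{-z}$ and $\operatorname{Im}\zeta\ne0$. ∎

## 5 Arrays of spots

### 5.1 The target image

Let $p$ be a large constant and $n$ a large perfect square. Choose $D\in[p\log n,2p\log n]$ by Lemma 4, and set
$$\tau=n^{-4},\qquad \delta=\Big(\frac{t(D)}{\Gamma\tau}\Big)^{1/2},\qquad \ell=\lceil\delta^{-5}\rceil,\qquad m=\ell^5 .$$
For large $n$,
$$e^{-\lambda D}\le\delta^2\le An^4e^{-\lambda D}. \tag{11}$$
In particular, $\ell$ and $m$ are polynomially bounded in $n$.

The notation $X\lesssim X'$ means $|X|\le n^AX'$ for large $n$, with $A$ independent of $p$. An exponent $\eta\in(0,1]$, also independent of $p$, will be decreased finitely many times. By (11), $p$ can be fixed so that $n^A\delta^{\eta/2}=o(\tau)$ for all exponents $A$ which occur. All limits below are as $n\to\infty$.

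Place sites $x_1,\dots,x_n$ in the middle of the positive strip, forming a rhombic patch of the triangular lattice with spacing $D$. Their positions depend only on $n$. Write $i\sim j$ for neighbors; all other pairs are at least $\sqrt3D$ apart. A subscript $i$ on a function on the plane denotes its periodized translate to $x_i$. The effects of periodization and of the strip edges on the spots are $O(e^{-c\ell})$, and are absorbed in the errors below.

Let $G$ be any set of sites, viewed as an induced subgraph, with independence number $\operatorname{ind}G$. Put $e_i=1$ for $i\in G$ and $e_i=-1$ otherwise. With $\deg i$ denoting the degree in the full patch, define
$$f_i=-2+\tau(e_i-2\deg i),\qquad \Sigma=\sum_i(v_*-M+\delta^2\Xi)_i .$$
Let $s$ be a multiple of $1/m$. The target $u_T$ is any image which differs uniformly by at most $1/\ell$ from
$$\bar u_T+\frac1C\Big(R_{\mu_0}(M+\Sigma)-R_{\mu_0}(M)+\Gamma\delta^3\sum_if_i\psi_i\Big), \tag{12}$$
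and which equals $\bar u_T$ outside discs of a fixed radius around the sites. Such images exist because the added term is uniformly Lipschitz. They are bounded by a constant $Y=Y(P,C)$. All estimates below are uniform in $G$ and $s$.

By Lemmas 1 and 2, for every $\mu\in P$ and every solution $v$ of (2),
$$\|v-\bar v_\mu\|_{H^2(B_1(x))}\le A\sum_ie^{-\nu|x-x_i|}. \tag{13}$$
Any function $f$ obeying such a bound satisfies
$$\|f\|_{L^1}\lesssim\|f\|+\delta^5, \tag{14}$$
as is seen by splitting the integral at distance $n$ from the sites. With $u=v+b$ and $\Upsilon=(v-\bar v_\mu)-(u_T-\bar u_T)$, the misfit is
$$\|u-u_T\|^2=\bar J(\mu)+2\langle\bar v_\mu+b-\bar u_T,\Upsilon\rangle+\|\Upsilon\|^2=\bar J(\mu)+O(n). \tag{15}$$
By (7), every $1$-optimal parameter is consequently within $1/\ell$ of $\mu_0$ or $\mu_1$.

Call $v$ an *approximate equilibrium at $\mu_\iota$* if it satisfies (13) with $\mu=\mu_\iota$ and $\|R_{\mu_\iota}(v)-Cu_T\|\lesssim\delta^5$. If $v$ solves (2) at a parameter $\mu$ within $1/\ell$ of $\mu_\iota$, then $\tilde v=\bar v_{\mu_\iota}+(v-\bar v_\mu)$ is an approximate equilibrium at $\mu_\iota$. Indeed, by Lemma 2 the coefficients in the equation for $v-\bar v_\mu$ change by $O(1/\ell)$. By (7) and (15),
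$$\|v+b-u_T\|^2\ge\|\tilde v+b_\iota-u_T\|^2-O(n/\ell). \tag{16}$$
It therefore suffices to study approximate equilibria at $\mu_0$ and $\mu_1$.

Choose a smooth partition $\sum_{i=0}^n\chi_i^2=1$, with first and second derivatives $O(1/D)$. For $i\ge1$, let $\chi_i$ equal one on $B_{D/4}(x_i)$ and vanish outside $B_{D/3}(x_i)$. The product rule gives the IMS localization formula (cf. Cycon et al. 1987)
$$\langle(\mathcal H+Q)f,f\rangle=\sum_{i=0}^n\langle(\mathcal H+Q)\chi_if,\chi_if\rangle+O(1/D)\|f\|_{H^2}^2, \tag{17}$$
and the same formula holds for $\|f\|_{H^2}^2$.

### 5.2 Equilibria at $\mu_1$

At this parameter, the graph has a negligible effect.

**Lemma 5** *There is $X_1=O(n)$, independent of $G$ and $s$, such that every approximate equilibrium at $\mu_1$ has misfit $\bar J(\mu_1)+X_1+o(\delta)$.*

*Proof* Take an exact equilibrium for one fixed choice of $(G,s)$, and let $w^\circ$ be its difference from its background solution. For an arbitrary choice of $(G,s)$, the function $v'=\bar v_{\mu_1}+w^\circ$ satisfies $\|R_{\mu_1}(v')-Cu_T\|\lesssim\delta^3$, by (12) and Lemma 2.

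Let $v$ be an approximate equilibrium. By (13), translates of $v$ and $v'$ centered at any sites have locally uniform subsequential limits as $n\to\infty$. Every such limit solves the equation in Lemma 3(d), and so equals $v_\dagger$. Using (13) again, both functions are uniformly within $o(1)$ of $v_\dagger(\cdot-x_i)$ on the support of $\chi_i$ for $i\ge1$, and of $\bar v_{\mu_1}$ on the support of $\chi_0$.

Lemmas 2 and 3(d), together with (17), show that $S_{\mu_1}(v,v')$ is uniformly coercive. Therefore $\|v-v'\|\lesssim\delta^3$. The result follows from (14) and (15). ∎

### 5.3 Equilibria at $\mu_0$

Here each spot has two states, and neighboring spots cannot both be in the state which lowers the misfit. The proof is a Lyapunov–Schmidt reduction, with an interaction matrix of the kind used for multiple wells (Helffer and Sjöstrand 1984).

**Lemma 6** *There is $X_0=O(n)$, independent of $G$ and $s$, such that every approximate equilibrium at $\mu_0$ has misfit*
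$$\bar J(\mu_0)+X_0-6\sigma\delta|I|+o(\delta) \tag{18}$$
*for some independent set $I\subset G$. Conversely, for every independent set $I\subset G$ there is an exact equilibrium with misfit (18) which locally minimizes $E_{\mu_0}$.*

*Proof* **Step 1: all equilibria are near one state.** Put $v^\circ=\bar v_{\mu_0}+\Sigma$ and $w=v-v^\circ$. Then
$$\mathcal Lw+3\gamma v^\circ w^2+\gamma w^3=F,\qquad \mathcal L=\mathcal H+3\gamma(v^\circ)^2-\kappa_0, \tag{19}$$
where $\|F-\Gamma\delta^3\sum_if_i\psi_i\|\lesssim\delta^5$.

Test (19) with $\chi_i^2w$. On the support of $\chi_i$ we have $v^\circ=v_*(\cdot-x_i)+O(\delta^2)$. By (13), the $H^2$ norm of $w$ on the support of $\chi_0$ is $\lesssim e^{-cD}$. The left side of Lemma 3(b), evaluated at the translate of $\chi_iw$, is thus $\lesssim\delta^2+e^{-cD}$. It follows that
$$\|w\|_{H^2}\lesssim\delta^\eta. \tag{20}$$

**Step 2: reduction to amplitudes.** The Gram matrix of the $\phi_i$ tends to the identity in norm. Write $w=\Phi+z$, where $\Phi=\sum a_i\phi_i$ and $z$ is orthogonal to all $\phi_i$. By (20), it suffices to consider $|a|\equiv\max|a_i|\le\delta^{\eta/2}$. Set $\varrho=|a|+\delta$.

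Since $\langle\chi_iz,\phi_i\rangle=O(e^{-cD})\|z\|$, Lemmas 2 and 3(a) and formula (17) give $\langle\mathcal Lz,z\rangle\ge c\|z\|_{H^2}^2$. From $L\phi=0$, Lemma 4 and (11),
$$\Big\|\mathcal L\phi_i-\sum_{j\ne i}Z_j\phi_i-6\gamma\delta^2(v_*\Xi\phi)_i\Big\|\lesssim\delta^4 .$$
Thus $\|\mathcal L\phi_i\|\lesssim\delta^2$. By (10), and since $2\sqrt3>3$, up to errors $\lesssim\delta^3$ we have
$$\langle\mathcal L\phi_i,\phi_j\rangle=\begin{cases}-3\Gamma\delta^2,&i=j,\\ \Gamma\delta^2\tau,&i\sim j,\\ 0,&\text{otherwise.}\end{cases} \tag{21}$$

For fixed $a$ and $F$, the energy associated with (19) is uniformly convex in $z$ on an $H^2$ ball of fixed small radius. Its gradient at $z=0$ is $\lesssim\varrho^2$. It therefore has a unique critical point $z(a)$ in this ball. This point is a minimizer, depends smoothly on $a$, and satisfies $\|z(a)\|_{H^2}\lesssim\varrho^2$.

For $i\ne j$, Lemma 4 and the decay of $\Psi$ give
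$$\|\phi_i\phi_j\|_\infty\lesssim\delta^2,\qquad \|\phi_i\phi_j\|+\|\phi_i\Psi_j\|_{L^1}+\|\mathcal L\Psi_j-(L\Psi)_j\|\lesssim\delta^\eta .$$
The equation for $z(a)$ and the coercivity of $\mathcal L$ then imply
$$\Big\|z(a)-\sum_ja_j^2\Psi_j\Big\|\lesssim\varrho^3+\delta^\eta\varrho^2\lesssim\delta^{\eta/2}\varrho^2 . \tag{22}$$

Let $\mathcal E(a)$ be the energy at $\Phi+z(a)$. Its derivative in $a_i$ is the residual of (19) paired with $\phi_i$, and (19) is equivalent to $\nabla\mathcal E=0$. In this pairing:

- The term $\langle z,\mathcal L\phi_i\rangle$ is $\lesssim\varrho^4$.
- The term $\langle v^\circ\Phi^2,\phi_i\rangle$ is $\lesssim\varrho^4$, because $\int v_*\phi^3=0$ and $\|\phi_j\phi_l\|_\infty\lesssim\delta^2$ for $j\ne l$.
- By (22), the terms $6\gamma v^\circ\Phi z+\gamma\Phi^3$ contribute $\Gamma a_i^3$, with an error $\lesssim\delta^{\eta/2}\varrho^3$.
- The other nonlinear terms are $\lesssim\varrho^4$.

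Together with (21) and the choice of $p$, this gives
$$\Gamma^{-1}\partial_{a_i}\mathcal E=a_i^3-3\delta^2a_i+\delta^2\tau\sum_{j\sim i}a_j-\delta^3f_i+o(\tau)\varrho^3 .$$
Considering the largest $|a_i|$ shows that every critical point has $|a|\le A\delta$. For $a=\delta\xi$ with $\xi$ bounded, the definition of $f_i$ yields
$$\frac{\partial_{a_i}\mathcal E}{\Gamma\delta^3}=(\xi_i-1)^2(\xi_i+2)+\tau\Big(\sum_{j\sim i}(\xi_j+2)-e_i\Big)+o(\tau). \tag{23}$$

**Step 3: independent sets.** At a critical point, (23) puts every $\xi_i$ within $O(\sqrt\tau)$ of $1$ or $-2$. Let $I$ be the set of sites of the first kind. For $i\in I$, the first term in (23) is nonnegative, so
$$3\,\#\{j\in I:j\sim i\}\le e_i+o(1).$$
Hence $I$ is an independent subset of $G$.

Conversely, let $I\subset G$ be independent, and take $F=Cu_T-R_{\mu_0}(v^\circ)$. Minimize $\mathcal E$ over the box
$$1\le\xi_i\le1+\sqrt\tau\quad(i\in I),\qquad |\xi_i+2|\le\sqrt\tau\quad(i\notin I).$$
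On the lower and upper faces for $i\in I$, the expression (23) is $-\tau+o(\tau)$ and $2\tau+o(\tau)$. For $i\notin I$, it is $-9\sqrt\tau+O(\tau)$ and $9\sqrt\tau+O(\tau)$. The minimum is therefore interior. It gives an exact equilibrium, which locally minimizes $E_{\mu_0}$.

**Step 4: the misfit.** We have
$$\|u-u_T\|^2=\|v^\circ+b_0-u_T\|^2-2\langle u_T-v^\circ-b_0,\ \Phi+z\rangle+\|w\|^2 .$$
By (12), the first term is $\bar J(\mu_0)$ plus an $O(n)$ quantity independent of $G$ and $s$, up to an error $\lesssim\delta^3$. By Lemma 3(c), $\langle u_T-v^\circ-b_0,\phi_i\rangle-\sigma\lesssim\delta^2$. Also $\|w\|^2+\|z\|_{L^1}\lesssim\delta^2$, by (14). Finally,
$$\sum_i\xi_i=3|I|-2n+O(n\sqrt\tau)=3|I|-2n+o(1).$$
Absorbing $4\sigma\delta n$ in $X_0$ proves (18). ∎

## 6 Proof of the lower bound

**Balancing the two estimates.** Fix an integer $1\le k\le n$. Moving $s$ by $1/m$ changes $\bar u_T$ by $O(\ell^{-2})$ in $L^2$. By Lemma 2, the same is true of $\bar v_\mu$, so $\bar J(\mu)$ changes by $O(1/\ell)$. By the choice of $s_0$, there is therefore a multiple $s$ of $1/m$ for which
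$$\bar J(\mu_0)+X_0-6\sigma\delta\big(k-\tfrac12\big)=T+O(1/\ell),\qquad T\equiv\bar J(\mu_1)+X_1 .$$
This $s$ depends on $n$ and $k$, but not on $G$. Lemmas 5 and 6 and inequality (16) give
$$\begin{aligned}J(\mu)&\ge T-o(\delta)&&\text{if }|\mu-\mu_1|\le1/\ell,\\ J(\mu)&\ge T+6\sigma\delta\big(k-\tfrac12-\operatorname{ind}G\big)-o(\delta)&&\text{if }|\mu-\mu_0|\le1/\ell .\end{aligned}$$
Equality holds up to $o(\delta)$ at $\mu_1$ and $\mu_0$ respectively, and is achieved by local minimizers of the energy. The argument thus covers both versions of $J$ in Theorem 2.

Take $\epsilon=1/\ell=o(\delta)$. If $\operatorname{ind}G\ge k$, every $\epsilon$-optimal parameter is within $1/\ell$ of $\mu_0$. Otherwise, every such parameter is within $1/\ell$ of $\mu_1$. For large $n$, the output of the algorithm in Theorem 2 therefore exceeds $(\beta_-+\beta_+)/2$ exactly when $\operatorname{ind}G\ge k$.

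**Removing the unknown constants.** The image can be written down in polynomial time from $G$, the integers $\ell$ and $ms$, and $O(\log n)$ digits of finitely many real numbers. These numbers are $D,\delta,\Gamma,M$, the position of the patch, and the knots and coefficients of the splines. The auxiliary information forms a string of length $O(\log n)$ which depends only on $(n,k)$. It is removed by an argument from Karp and Lipton (1980).

By the appendix, every Boolean formula of length at most $r$ can be converted in polynomial time into a set $G$ such that the formula is satisfiable exactly when $\operatorname{ind}G\ge k$. The numbers $n$ and $k$ depend only on $r$.

Given a formula, try each of the polynomially many auxiliary strings, abandoning it if it produces an invalid image or exceeds the time bound. Use the resulting satisfiability test to assign the variables one at a time, and check the final assignment directly. The correct string serves for all the restricted formulas, so it finds a satisfying assignment whenever one exists. An incorrect string cannot cause a false acceptance. Hence P = NP, and Theorem 2 is proved. ∎

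## 7 Conclusion

For the boxes in Theorem 2, and assuming P ≠ NP, the regularized Swift–Hohenberg identification problem with $C>0$ is globally tractable exactly when $C\ge C_*$. There is no intermediate range in which a slight loss of convexity is harmless. The difficulty comes from the number of equilibria, and remains when only one parameter is unknown.

The result concerns the worst case, at inverse polynomial tolerance. The images constructed here are not claimed to resemble noisy equilibria of the unforced equation, so the theorem is compatible with the success of RMD in Glasner's experiments. It shows that a global polynomial-time guarantee below $C_*$ must use assumptions on the data. Ranges of $\beta$ which are symmetric about zero have not been treated.

The endpoint $C=0$ cannot be added to Theorem 2 in general. If $\alpha+\beta^2/(4\gamma)<0$ throughout $P$, testing $N(u;\mu)=0$ with $u$ shows that zero is the only equilibrium, although $C_*$ may be positive. For such boxes the hardness is created by the fidelity term itself. The complexity at $C=0$ for boxes which support patterns is not settled here.

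## Appendix

The combinatorial reduction follows the method of Clark et al. (1990) for unit disk graphs. It uses two known facts. Deciding whether a planar graph of maximum degree three has an independent set of a given size is NP-complete (Garey and Johnson 1977). Such a graph can be drawn in polynomial time on a square grid of polynomial size, with its edges represented by internally disjoint grid paths (Valiant 1981).

Magnify the drawing by ten, and map the grid linearly onto the unit triangular lattice so that the axes meet at $60^\circ$. Regard all lattice points on the drawing as vertices. A *detour* replaces an interior point of a straight run by its two lattice neighbors on one side, and lengthens the run by one.

Unwanted adjacencies occur only at $60^\circ$ angles, and there is at most one such angle at each bend or junction. Remove each adjacency by a detour at the first point of one arm, directed away from the angle. At a junction of degree three, use the arm which is collinear with the third arm. The induced graph is now a subdivision of the original graph.

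Where necessary, add a detour in the middle of a run so that each original edge has an even number of interior points. Subdividing an edge twice raises the independence number by exactly one. This reduces satisfiability to the question whether $\operatorname{ind}G\ge k$, for induced subgraphs $G$ of a triangular patch of polynomial size.

Adding an isolated site raises $\operatorname{ind}G$ by one, and enlarging the patch changes nothing. Thus $k$ and $n$ can be made the same for all formulas of length at most $r$, with $n$ as large as required.
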